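# A Short Proof of the Approximation Theorem for Low-Rank Swish Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank compression factors the weight matrices of a neural network through narrow linear layers. Li, Li, Wang and Tang (2025) proved that Swish networks of this form approximate every function in the Hölder ball $\mathcal C^{\beta,R}([0,1]^d)$, with prescribed depth, widths, sparsity and parameter size. In this paper, we give a short, self-contained proof of their theorem. The network is a single alternating sum of neurons, and the error bound holds because this sum telescopes. No square, product or monomial is approximated, and no error is propagated by induction through the layers. The proof also gives a stronger result. Two nonlinear layers suffice for all $d$ and $\beta$, two of the three error terms disappear, and accuracy $\varepsilon$ is reached with linear width and parameter size both of order $\varepsilon^{-1/\beta}$.

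## 1. Introduction

Approximation theory for neural networks asks how large a network must be to represent a class of functions to a given accuracy. Low-rank compression, which replaces a weight matrix by a product of two thin matrices (Denil et al., 2013; Sainath et al., 2013), raises this question for a restricted architecture. Li et al. (2025) answered it for the Swish activation $\rho(t)=t/(1+e^{-t})$ and Hölder targets.

Their proof follows the scheme of Yarotsky (2017): take a Taylor polynomial at each grid point, multiply it by a bump function, and sum. Most of the work comes from the multiplications, which a Swish network performs only approximately. They are needed to form the monomials, to form the $d$-dimensional bumps, and to combine the two. Each use requires range estimates, error estimates and a count of neurons.

In this paper, we remove all three uses. We construct sums $\Phi_{\boldsymbol m}(\boldsymbol x,t)$ of $2^d$ neurons, one sum for each grid point. They add up exactly to a fixed function $G(t)$, and each is sensitive to $t$ only when $\boldsymbol x$ is near its grid point. We write the target as $f=a_0+a_1G(u)$, so that

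$$f(\boldsymbol x)=a_0+a_1\sum_{\boldsymbol m}\Phi_{\boldsymbol m}(\boldsymbol x,u(\boldsymbol x)).$$

In each term we then replace $u$ by a local approximant made of a fixed set of neurons. The result is already a network.

This paper makes two contributions:

- We prove Theorem 4.1 of Li et al. (2025) over its whole range of parameters, using three short lemmas of calculus and linear algebra. No approximation theorem is quoted.
- The same proof reduces the required depth to two, the linear width from $\mathcal O(\varepsilon^{-d/\beta})$ to $\mathcal O(\varepsilon^{-1/\beta})$, and the parameter size from $\mathcal O(\varepsilon^{-(\beta+d)/\beta})$ to $\mathcal O(\varepsilon^{-1/\beta})$.

## 2. Related Works

### 2.1. Universal Approximation

For shallow networks, Leshno et al. (1993) and Mhaskar (1996) obtained polynomials from the derivatives of a smooth nonpolynomial activation; see also Pinkus (1999). Chong (2020) approximated polynomials of bounded degree with a fixed number of neurons, and Huang (2025) matched Taylor expansions through generalized Wronskian matrices. Our Lemma 5.3 is a version of this known idea that is uniform over the cube.

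For deeper networks, Ohn & Kim (2019) extended Yarotsky's scheme to general activations. Gühring & Raslan (2021) built approximate partitions of unity from differences of shifted activations, and our univariate steps are of this kind. Localization by a second hidden layer that acts on a sum of univariate steps goes back at least to Chui et al. (1994).

The closest construction is that of De Ryck et al. (2021) for tanh networks, whose layout we share. It has a first layer containing a fixed block and univariate steps, and a second layer with a bounded number of neurons per grid cell. Their proof approximates monomials and multivariate products by finite differences, with weights that grow as the accuracy increases.

More recent constant-depth results also use product blocks. These include Ayena (2025) for Swish, and Liu et al. (2026), who obtain dense networks of smaller width with a larger parameter bound. Nagler (2026) gives sharp ReLU rates and simplifies several standard components, while retaining monomial and product networks.

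The alternating sum over the vertices of a box is classical. It is the formula for the mass that a distribution function assigns to the box (Nelsen, 2006). What appears to be new here is to apply it to the activation itself, with the local approximant placed inside the activation.

### 2.2. Approximation Theory for Low-Rank Networks

Li et al. (2025) formulated the theorem considered here, and theirs is the only earlier proof we know with its depth and parameter bounds. Chen et al. (2026) studied universal approximation for a different architecture, in which each weight matrix is diagonal plus low-rank.

## 3. Preliminaries

### 3.1. Notations

We write $[n]=\{0,1,\dots,n\}$ and $t_+=\max\{t,0\}$, and we use standard multi-index notation. A binomial coefficient $\binom mn$ is zero unless $m\ge n\ge0$. Throughout, $d\in\mathbb N_+$, $R>0$, and $\beta=\kappa+\gamma$ with $\kappa\in\mathbb N$ and $\gamma\in(0,1]$. The number of multi-indices $\boldsymbol\alpha\in\mathbb N^d$ with $|\boldsymbol\alpha|\le\kappa$ is

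$$J:=\binom{d+\kappa}{d}.$$

The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$ that depends only on $d$, $\kappa$ and $R$.

### 3.2. Low-Rank Swish Network

**Definition 3.1** (Low-rank network). A Swish network of depth $L$ is a function

$$nn(\boldsymbol x)=l_L\circ\dots\circ l_1(\boldsymbol x)+b_{L+1},\qquad l_i(\boldsymbol z)=\boldsymbol V_i\,\rho(\boldsymbol W_i\boldsymbol z+\boldsymbol b_i),$$

where $\rho$ acts entrywise. Its parameters are the entries of the matrices and biases. The width of the $i$-th nonlinear layer is the number of rows of $\boldsymbol W_i$. For $i<L$, the width of the $i$-th linear hidden layer is the number of rows of $\boldsymbol V_i$. The network is *low-rank* if its nonlinear layers have a common width $\mathcal H$, its linear hidden layers have a common width $H$, and $2H<\mathcal H$.

The function $\rho$ is smooth and is not a polynomial. It satisfies

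$$|\rho(t)-t_+|=\frac{|t|}{1+e^{|t|}}\le e^{-|t|/2},\qquad |\rho''(t)|\le2,\qquad \rho(t)-\rho(-t)=t. \tag{1}$$

For the middle bound, let $\sigma(t)=1/(1+e^{-t})$. Then $\rho''=2\sigma'+t\sigma''$ and $|\sigma''|\le\sigma'\le e^{-|t|}$.

### 3.3. Hölder Function

**Definition 3.2** (Hölder ball). For a $\kappa$ times continuously differentiable $f:[0,1]^d\to\mathbb R$, let

$$\|f\|_{\mathcal C^\beta}:=\max\left\{\max_{|\boldsymbol\alpha|\le\kappa}\|\partial^{\boldsymbol\alpha}f\|_\infty,\ \max_{|\boldsymbol\alpha|=\kappa}\sup_{\boldsymbol x\ne\boldsymbol y}\frac{|\partial^{\boldsymbol\alpha}f(\boldsymbol x)-\partial^{\boldsymbol\alpha}f(\boldsymbol y)|}{\|\boldsymbol x-\boldsymbol y\|_\infty^\gamma}\right\}.$$

The ball $\mathcal C^{\beta,R}([0,1]^d)$ consists of the functions with $\|f\|_{\mathcal C^\beta}\le R$.

On the cube, $\|\boldsymbol x-\boldsymbol y\|_\infty\le\|\boldsymbol x-\boldsymbol y\|_\infty^\gamma$. A function whose first partial derivatives are bounded by $c$ is therefore $\gamma$-Hölder with constant $dc$. This keeps all our constants independent of $\gamma$.

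## 4. Approximation Theorem for Low-Rank Swish Neural Networks

**Theorem 4.1** (Li et al., 2025). *There are positive constants $c_1,\dots,c_5$, depending only on $d,\kappa,R$, with the following property. Given $f\in\mathcal C^{\beta,R}([0,1]^d)$, $M\in\mathbb N_+$, $\lambda\ge2^{-1/3}$ and $\tau\ge1$, there is a low-rank Swish network $nn$ with*

$$
\begin{aligned}
L&=\max\left\{\left\lceil\tfrac\kappa2\right\rceil,\lceil\log_2d\rceil+1\right\}+1,\\
\mathcal H&=2\binom{d+1}{d-1}+4\binom{d+\kappa-2}{d-1}+4\binom{d+\kappa-1}{d-1}+6(M+1)^d,\\
H&=\binom{d+1}{d-1}+\binom{d+\kappa-3}{d-1}+\binom{d+\kappa-2}{d-1}+2(M+1)^d,
\end{aligned}
$$

*with at most $c_1+c_2(M+1)^d$ nonzero parameters, each of absolute value at most*

$$\max\Bigg\{(3M+2)\tau,\ 2\lambda^2\max_{|\boldsymbol\alpha|\le\kappa}\sum_{\substack{\boldsymbol\nu\ge\boldsymbol\alpha\\|\boldsymbol\nu|\le\kappa}}\frac R{\boldsymbol\nu!}\prod_{i=1}^d\binom{\nu_i}{\alpha_i},\ 2\lambda^2\Bigg\},$$

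*and such that, for all $\boldsymbol x\in[0,1]^d$,*

$$|nn(\boldsymbol x)-f(\boldsymbol x)|\le c_3\frac{(M+1)^d}{\lambda^2}+c_4M^{-\beta}+c_5(M+1)^d\tau e^{-\tau}.$$

We prove this with parameters bounded by $M$ and error at most $c_4M^{-\beta}$, so $\lambda$ and $\tau$ play no role. The proof pads the following smaller network to the prescribed size.

**Theorem 4.2.** *There is a constant $C_*$, depending only on $d,\kappa,R$, with the following property. Given $f\in\mathcal C^{\beta,R}([0,1]^d)$ and $N\in\mathbb N_+$, there is a Swish network $nn$ of depth $2$ whose first nonlinear layer, linear hidden layer and second nonlinear layer have widths*

$$J+d(N+1),\qquad J+dN,\qquad (2N+2)^d.$$

*It has at most $C_*(N+1)^d$ nonzero parameters, each of absolute value at most $\max\{N,C_*\}$, and*

$$|nn(\boldsymbol x)-f(\boldsymbol x)|\le C_*N^{-\beta}\qquad\forall\boldsymbol x\in[0,1]^d.$$

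**Corollary 4.3.** *For $0<\varepsilon\le1$, every $f\in\mathcal C^{\beta,R}([0,1]^d)$ is uniformly within $\varepsilon$ of a low-rank Swish network of depth $2$ with $3H\le\mathcal H$. Its nonlinear width and number of nonzero parameters are $\mathcal O(\varepsilon^{-d/\beta})$. Its linear width and parameter size are $\mathcal O(\varepsilon^{-1/\beta})$.*

Section 5 gives the construction, and Appendix A contains all the proofs.

*Remark* 4.4 (Comparison with Li et al. (2025)). The original proof uses 29 lemmas. It builds square and product blocks, bounds their ranges, and then constructs a monomial network and a product tree by induction. It also controls the defect of an approximate partition of unity. None of these steps occurs here. The sum identity in Lemma 5.1 and the representation in Lemma 5.2 are exact, so the only source of error is a Taylor remainder.

*Remark* 4.5 (Constants). Theorem 4.1 specifies what $c_1,\dots,c_5$ depend on, but not their values. In an appendix, Li et al. also give formulas for the values that their construction produces. We do not reproduce those values. Our $C_*$ comes from compactness arguments, and our $c_2$ and $c_4$ may be larger than theirs.

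## 5. Proof Ideas

Fix $N\in\mathbb N_+$ and consider the grid points $\boldsymbol m/N$, where $\boldsymbol m\in[N]^d$. The construction has four steps.

**Step 1: splitting a fixed function $G$ into localized pieces**

For $z\in[0,1]$, define the smooth steps

$$s_0(z):=0,\qquad s_k(z):=\rho(k-Nz)-\rho(k-1-Nz)\quad(1\le k\le N),\qquad s_{N+1}(z):=1.$$

As $k$ runs from $0$ to $N+1$, the value $s_k(z)$ passes from $0$ to $1$, and almost all of the change occurs near $k=Nz$. For $\boldsymbol m\in[N]^d$, put

$$\Phi_{\boldsymbol m}(\boldsymbol x,t):=\sum_{\boldsymbol\nu\in\{0,1\}^d}(-1)^{|\boldsymbol\nu|}\rho\Big(t+\sum_{i=1}^ds_{m_i+\nu_i}(x_i)\Big),\qquad G(t):=\sum_{\boldsymbol\nu\in\{0,1\}^d}(-1)^{|\boldsymbol\nu|}\rho(t+|\boldsymbol\nu|).$$

The sum over $\boldsymbol m$ telescopes. If some $x_i$ is far from $m_i/N$, the terms of $\Phi_{\boldsymbol m}$ nearly cancel in pairs.

**Lemma 5.1.** *For all $\boldsymbol x\in[0,1]^d$ and $t\in\mathbb R$,*

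$$\sum_{\boldsymbol m\in[N]^d}\Phi_{\boldsymbol m}(\boldsymbol x,t)=G(t),\qquad\text{and}\qquad|\partial_t\Phi_{\boldsymbol m}(\boldsymbol x,t)|\lesssim e^{-\|N\boldsymbol x-\boldsymbol m\|_\infty/2}\quad(\boldsymbol m\in[N]^d).$$

**Step 2: expressing $f$ through $G$**

The function $G$ does not depend on $N$. It is smooth and nonconstant, so it can be inverted on some interval.

**Lemma 5.2.** *There are $a_0,a_1\in\mathbb R$, depending only on $d$ and $R$, such that every $f\in\mathcal C^{\beta,R}([0,1]^d)$ can be written as $f=a_0+a_1G\circ u$ with $\|u\|_{\mathcal C^\beta}\lesssim1$.*

**Step 3: approximating $u$ locally by fixed neurons**

A local approximant only needs to share the derivatives of $u$ at one point. It need not be a polynomial, so we take a combination of neurons directly.

**Lemma 5.3.** *There are neurons $g_j(\boldsymbol x)=\rho(\boldsymbol w_j^\top\boldsymbol x+t_j)$, $1\le j\le J$, depending only on $d$ and $\kappa$, with the following property. For every $u$ with $\|u\|_{\mathcal C^\beta}<\infty$ and every $\boldsymbol y\in[0,1]^d$, some $Q=\sum_jq_jg_j$ satisfies*

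$$\max_j|q_j|\lesssim\|u\|_{\mathcal C^\beta},\qquad|Q(\boldsymbol x)-u(\boldsymbol x)|\lesssim\|u\|_{\mathcal C^\beta}\|\boldsymbol x-\boldsymbol y\|_\infty^\beta\quad\forall\boldsymbol x\in[0,1]^d.$$

**Step 4: substituting the local approximants into the pieces**

Take $u$ from Lemma 5.2, and let $Q_{\boldsymbol m}$ be its approximant from Lemma 5.3 at $\boldsymbol y=\boldsymbol m/N$. The network is

$$nn(\boldsymbol x):=a_0+a_1\sum_{\boldsymbol m\in[N]^d}\ \sum_{\boldsymbol\nu\in\{0,1\}^d}(-1)^{|\boldsymbol\nu|}\rho\Big(Q_{\boldsymbol m}(\boldsymbol x)+\sum_{i=1}^ds_{m_i+\nu_i}(x_i)\Big). \tag{2}$$

If every $Q_{\boldsymbol m}$ were replaced by $u$, the right side would equal $f$. The difference $Q_{\boldsymbol m}-u$ grows at most polynomially away from $\boldsymbol m/N$, while its influence decays exponentially on the scale $1/N$. This gives an error of order $N^{-\beta}$.

## 6. Conclusion

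The approximation theorem for low-rank Swish networks follows from a telescoping identity, the inversion of one scalar function, and Taylor's formula. Placing the local approximants inside the activation removes the multiplication blocks of the earlier proof. It also removes the extra depth and the large parameters that those blocks require.

## A. Technical Proofs

### A.1. Splitting $G$ into Localized Pieces

*Proof of Lemma 5.1.* For any function $F$ and any $z\in[0,1]$,

$$\sum_{k=0}^N\big(F(s_k(z))-F(s_{k+1}(z))\big)=F(0)-F(1).$$

Applying this in each of the $d$ coordinates gives $\sum_{\boldsymbol m}\Phi_{\boldsymbol m}(\boldsymbol x,t)=G(t)$.

The ramp $t_+-(t-1)_+$ takes values in $[0,1]$ and equals $\mathbf 1_{\{t>0\}}$ outside $(0,1)$. The first bound in (1) therefore gives

$$|s_k(z)-\mathbf 1_{\{k>Nz\}}|\lesssim e^{-|Nz-k|/2}\qquad(k\in[N+1],\ z\in[0,1]),$$

where the left side is zero for $k=0$ and $k=N+1$. The indicators for $k$ and $k+1$ agree unless $0\le Nz-k<1$. Hence

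$$|s_{k+1}(z)-s_k(z)|\lesssim e^{-|Nz-k|/2}\qquad(k\in[N]).$$

Choose $i$ with $|Nx_i-m_i|=\|N\boldsymbol x-\boldsymbol m\|_\infty$, and pair the terms of $\partial_t\Phi_{\boldsymbol m}$ that differ only in $\nu_i$. Since $|\rho''|\le2$,

$$|\partial_t\Phi_{\boldsymbol m}(\boldsymbol x,t)|\le2^d\,|s_{m_i+1}(x_i)-s_{m_i}(x_i)|\lesssim e^{-\|N\boldsymbol x-\boldsymbol m\|_\infty/2}.\qquad\square$$

### A.2. Expressing $f$ through $G$

*Proof of Lemma 5.2.* As $t\to-\infty$, we have $\rho(t+j)/(te^t)\to e^j$, so $G(t)/(te^t)\to(1-e)^d\ne0$. Thus $G$ is not constant, and $G'$ has no zero on some compact interval $I$ of positive length. Choose $a_0,a_1$ so that $a_0+a_1G$ maps $I$ onto $[-R,R]$. Its inverse $\theta:[-R,R]\to I$ is smooth, and $u:=\theta\circ f$ satisfies $f=a_0+a_1G\circ u$.

By the chain rule, each $\partial^{\boldsymbol\alpha}u$ with $|\boldsymbol\alpha|\le\kappa$ is a fixed polynomial in the functions $\partial^{\boldsymbol\mu}f$ and $\theta^{(k)}\circ f$, where $|\boldsymbol\mu|\le\kappa$ and $k\le\kappa$. By Section 3.3, each $\partial^{\boldsymbol\mu}f$ has sup norm and $\gamma$-Hölder constant $\lesssim1$. So does each $\theta^{(k)}\circ f$, because $\theta^{(k)}$ is bounded and Lipschitz. Sums and products preserve this property, so $\|u\|_{\mathcal C^\beta}\lesssim1$. $\square$

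### A.3. Approximating $u$ Locally by Fixed Neurons

*Proof of Lemma 5.3.* The derivatives of $\boldsymbol x\mapsto\rho(\boldsymbol w^\top\boldsymbol x+t)$ at the origin form the vector

$$\big(\boldsymbol w^{\boldsymbol\alpha}\rho^{(|\boldsymbol\alpha|)}(t)\big)_{|\boldsymbol\alpha|\le\kappa}\in\mathbb R^J.$$

These vectors span $\mathbb R^J$ as $\boldsymbol w$ and $t$ vary. Indeed, suppose $(p_{\boldsymbol\alpha})$ is orthogonal to all of them. Comparing coefficients of $\boldsymbol w^{\boldsymbol\alpha}$ gives $p_{\boldsymbol\alpha}\rho^{(|\boldsymbol\alpha|)}\equiv0$. Since $\rho$ is not a polynomial, $p_{\boldsymbol\alpha}=0$.

Choose neurons $g_1,\dots,g_J$ whose vectors form a basis. The matrix $\boldsymbol A(\boldsymbol y):=(\partial^{\boldsymbol\alpha}g_j(\boldsymbol y))_{\boldsymbol\alpha,j}$ is invertible at the origin, hence on $[0,\eta]^d$ for some $\eta>0$. Replacing each $g_j(\boldsymbol x)$ by $g_j(\eta\boldsymbol x)$ changes this matrix to $\operatorname{diag}(\eta^{|\boldsymbol\alpha|})\boldsymbol A(\eta\boldsymbol y)$. We may therefore assume that $\boldsymbol A$ is invertible on all of $[0,1]^d$. Its inverse is continuous there, and so bounded.

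Set $\boldsymbol q:=\boldsymbol A(\boldsymbol y)^{-1}(\partial^{\boldsymbol\alpha}u(\boldsymbol y))_{\boldsymbol\alpha}$, $Q:=\sum_jq_jg_j$ and $v:=Q-u$. Then $\|\boldsymbol q\|_\infty\lesssim\|u\|_{\mathcal C^\beta}$, and hence $\|v\|_{\mathcal C^\beta}\lesssim\|u\|_{\mathcal C^\beta}$. All derivatives of $v$ of order at most $\kappa$ vanish at $\boldsymbol y$. By Taylor's formula, for some $\boldsymbol\xi$ on the segment from $\boldsymbol y$ to $\boldsymbol x$ (with $\boldsymbol\xi=\boldsymbol x$ if $\kappa=0$),

$$|v(\boldsymbol x)|=\Bigg|\sum_{|\boldsymbol\alpha|=\kappa}\frac{\partial^{\boldsymbol\alpha}v(\boldsymbol\xi)-\partial^{\boldsymbol\alpha}v(\boldsymbol y)}{\boldsymbol\alpha!}(\boldsymbol x-\boldsymbol y)^{\boldsymbol\alpha}\Bigg|\lesssim\|u\|_{\mathcal C^\beta}\|\boldsymbol x-\boldsymbol y\|_\infty^\beta.\qquad\square$$

### A.4. Approximating $f$ by a Low-Rank Swish Network

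*Proof of Theorem 4.2.* Let $nn$ be given by (2). The three lemmas and the mean value theorem yield

$$
\begin{aligned}
|nn(\boldsymbol x)-f(\boldsymbol x)|
&=|a_1|\,\Big|\sum_{\boldsymbol m}\big(\Phi_{\boldsymbol m}(\boldsymbol x,Q_{\boldsymbol m}(\boldsymbol x))-\Phi_{\boldsymbol m}(\boldsymbol x,u(\boldsymbol x))\big)\Big|\\
&\lesssim N^{-\beta}\sum_{\boldsymbol m}e^{-\|N\boldsymbol x-\boldsymbol m\|_\infty/2}\,\|N\boldsymbol x-\boldsymbol m\|_\infty^\beta\\
&\le N^{-\beta}\sum_{r=0}^\infty(2r+2)^de^{-r/2}(r+1)^{\kappa+1}\ \lesssim\ N^{-\beta}.
\end{aligned}
$$

The last line uses that at most $(2r+2)^d$ integer points $\boldsymbol m$ satisfy $r\le\|N\boldsymbol x-\boldsymbol m\|_\infty<r+1$.

The layers can be read off from (2).

- The first nonlinear layer computes the $J$ functions $g_j$ and the $d(N+1)$ functions $\rho(k-Nx_i)$ with $k\in[N]$.
- The linear hidden layer, which has no bias, copies the $g_j$ and forms the $dN$ differences $s_k(x_i)$ with $1\le k\le N$.
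- The second nonlinear layer has one neuron for each of the $(2N+2)^d$ pairs $(\boldsymbol m,\boldsymbol\nu)$. Its weights are the $J$ coefficients of $Q_{\boldsymbol m}$ and at most $d$ ones. The constant steps $s_{N+1}=1$ go into its bias, which is at most $d$.
- The output has weights $\pm a_1$ and bias $a_0$.

Every hidden neuron has at most $J+d+1$ nonzero incoming parameters, so the total number is $\lesssim(N+1)^d$. The parameters of the neurons $\rho(k-Nx_i)$ are at most $N$ in absolute value, and all other parameters are $\lesssim1$ in absolute value. $\square$

*Proof of Theorem 4.1.* The prescribed sizes satisfy $L\ge2$, $H\ge2(M+1)^d$ and, by termwise comparison, $2H<\mathcal H$. Enlarge $C_*$ so that $C_*\ge\max\{4,J\}$.

If $M<C_*$, set all parameters to zero. The error is then at most $R\le RC_*^{\kappa+1}M^{-\beta}$.

If $M\ge C_*$, apply Theorem 4.2 with $N=\lfloor(M-1)/2\rfloor\ge M/4$. Since

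$$J\le M,\qquad d(N+1)\le(2N+2)^d\le(M+1)^d,$$

all three widths are at most $2(M+1)^d\le H$. The parameters are bounded by $M\le(3M+2)\tau$, and the error is at most $4^{\kappa+1}C_*M^{-\beta}$.

To reach depth $L$, insert $L-2$ copies of the identity map $t\mapsto\rho(t)-\rho(-t)$ before the output bias, a device also used by Li et al. Each copy has four nonzero parameters, all equal to $\pm1$. To reach the widths $\mathcal H$ and $H$, add neurons whose parameters are zero. Neither operation changes the function.

The theorem follows with

$$c_1=4L,\qquad c_2=C_*,\qquad c_4=\max\{RC_*^{\kappa+1},\,4^{\kappa+1}C_*\},$$

and any positive $c_3$ and $c_5$. $\square$

*Proof of Corollary 4.3.* Apply Theorem 4.2 with $N=\lceil(C_*/\varepsilon)^{1/\beta}\rceil$. Keep $H=J+dN$, and pad both nonlinear layers with zero neurons to width $\mathcal H=3H+(2N+2)^d$. $\square$
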